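\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}

\begin{document}

\title{Incompressible evolution of weights and global convergence\\ in wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary weight distribution of a wide shallow network is known to have zero loss if the features on its support are total. We find a class of activation functions for which gradient descent preserves a finite measure in the weight space, so that totality holds automatically during training. For these activations we prove global convergence in the mean-field scaling for every input distribution on the sphere, every square-integrable ground truth and every initial density with a finite moment of a suitable kind. Nothing is assumed about the trajectory. If the ground truth is itself a network, polynomial time and width suffice. Conversely, we show that such a theorem can hold for an analytic activation only if it solves a differential equation of hypergeometric type.
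\end{abstract}

\section{Introduction}
The weights of a wide network with one hidden layer move under gradient descent like particles in a common velocity field, and their distribution obeys a transport equation (\cite{mmn,cb,rve,yar}). Yarotsky described the stationary points of this equation and proved that, in a model with linear output, a stationary distribution has zero loss if the features on its support are total in $L^2(\mu)$, where $\mu$ is the input distribution (\cite[Proposition 2]{yar}). To deduce from this that training succeeds, one has to know three more things: that the solution converges, that its limit has a large enough support, and that a finite network follows the solution for long enough.

These questions have been answered only in part. Chizat and Bach \cite{cb} replace totality of the limit by a large initial support, but assume convergence and a Sard-type condition. The extensions by Wojtowytsch \cite{woj} and by Petit, Poon and Peyr\'e \cite{ppp} also assume convergence, of the potential or of the distribution, and \cite{ss} assumes a nondegenerate limit with a density. Unconditional results require special data, for example linearly independent inputs (\cite{cvb}), a uniform target distribution (\cite{emw,lr}), or smooth positive densities and a small initial loss (\cite{cccf}). The long-time comparison with finite networks in \cite{gb} assumes a decay rate for the mean-field loss. Other guarantees rely on added noise (\cite{mmn}) or on a scaling in which the model is almost linear (\cite{cob}).

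In this paper we remove all three requirements for a class of models. The mechanism is a conservation law. If the features solve a common elliptic equation in the weights, then the velocity field preserves one fixed measure, whatever the data and the current error (section \ref{sec:inv}). If this measure is finite, the bulk of the weights can neither concentrate nor leave for infinity. In sections \ref{sec:width} and \ref{sec:total} we show that a network of width $N$ inherits this property for a time polynomial in $N$, and we turn it into a quantitative form of totality. Our main result, Theorem \ref{th:main} in section \ref{sec:main}, then bounds the loss by an approximation error plus $C\min(t,N^\beta)^{-\gamma}$, uniformly in $\mu$. The initial density may be supported in an arbitrarily small ball, and the initial loss may be arbitrarily large. We know of no earlier guarantee of this generality in the data and the initialization for noiseless training in the mean-field scaling.

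The price is a restriction on the activation (section \ref{sec:nets}). With plain gradient descent the theorem covers rapidly growing activations such as $e^{z^2/2}$. With a fixed rank-one preconditioner it covers Lipschitz activations arbitrarily close to ReLU. For erf, sine and Gaussian-smoothed ReLU the invariant measure is infinite and we prove less: either the loss tends to zero or all the mass escapes to infinity (section \ref{sec:infinite}). Some restriction is unavoidable. In section \ref{sec:trap} we show that the theorem fails for every non-polynomial analytic activation that solves no equation of hypergeometric type, in particular for tanh.

The idea that harmonic potentials exclude stable spurious equilibria is Earnshaw's theorem. It was applied to networks with specially chosen activations in \cite{prsz}, and density bounds for Coulomb flows appear in \cite{bv,cccf}. Our use of the second moment of the output weights follows \cite{woj}.

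\section{General theory}
\subsection{Models with linear output}\label{sec:model}
Let $X$ be a compact metric space, $\mu$ a Borel probability measure on it, and $f\in L^2(\mu)$ the ground truth. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$. As in \cite{yar}, the model is
\[
\widehat f(\x)=\frac1N\sum_{n=1}^N\phi(\w_n,\x),\qquad \phi(\w,\x)=c\,\psi(\theta,\x),\qquad \w=(c,\theta)\in\R\times\R^{d-1}.
\]
The error is $r=\widehat f-f$ and the loss is $L=\frac12\|r\|^2$. For $h\in L^2(\mu)$ we put $g_h(\theta)=\langle h,\psi(\theta,\cdot)\rangle$. The features are called \emph{total} if $g_h\equiv0$ implies $h=0$.

Fix $q\ge0$ and let $G(\w)=\operatorname{diag}(1,\,I+2q\theta\theta^T)$. The weights evolve by
\begin{equation}\label{eq:gd}
\frac{d\w_n}{dt}=-NG(\w_n)\nabla_{\w_n}L=-G(\w_n)\nabla u_t(\w_n),\qquad u_t(\w)=c\,g_{r_t}(\theta).
\end{equation}
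Their empirical distribution $p_t$ is a weak solution of
\begin{equation}\label{eq:transp}
\partial_tp=\nabla\cdot(p\,G\nabla u).
\end{equation}
For $q=0$ these are exactly the gradient descent and the transport equation of \cite{yar}. For $q>0$ the hidden weights have a larger learning rate in the radial direction.

Set $D=\int\nabla u\cdot G\nabla u\,dp$ and $M=\int c^2dp$. Since $dc_n/dt=-g_r(\theta_n)$, we have
\begin{equation}\label{eq:ident}
\frac{dL}{dt}=-D,\qquad D\ge\int g_r^2\,dp,\qquad \frac{dM}{dt}=-2\langle r,\widehat f\rangle.
\end{equation}
Solutions of \eqref{eq:gd} exist for all $t\ge0$, because $\frac{d}{dt}\log(1+|\w_n|)\le\sqrt{(1+2q)ND}$ and $\int D\,dt\le L(0)$.

We use three assumptions on the model. None of them involves $\mu$ or $f$.
\begin{itemize}
\item[(A1)] For some $\rho\in(0,1]$, $\psi$ extends to a continuous function on $\{|\operatorname{Im}\theta|<2\rho\}\times X$ that is holomorphic in $\theta$. If it extends in this way to $\mathbb C^{d-1}\times X$, we call $\psi$ \emph{entire}.
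\item[(A2)] There is a smooth function $\omega>0$ on $\R^d$ such that $\nabla_\w\cdot(\omega\,G\nabla_\w\phi(\cdot,\x))=0$ for all $\x\in X$. We also write $\omega$ for the measure $\omega(\w)d\w$.
\item[(A3)] Let $\Lambda(R)$ be the supremum of $|G\nabla_\w\phi|$ over $\x\in X$ and over complex $\w$ within distance $\rho$ of the real ball $\{|\w|\le R\}$. There is $k>0$ such that for every $\tau\ge2$ some $R\ge1$ satisfies
\begin{equation}\label{eq:R}
\omega(\{|\w|\ge R\})\le1/\tau,\qquad R+\Lambda(4R)\le\tau^k.
\end{equation}
In particular, $\omega$ is a finite measure.
\end{itemize}
By (A1), each $g_h$ is analytic. Hence, if the features are total, so are those with $\theta$ in any given ball.

\subsection{The invariant measure}\label{sec:inv}
It is useful to forget that the error is produced by the network. By a \emph{control} we mean a probability measure $\mu$ together with an arbitrary continuous curve $r_t$ in $L^2(\mu)$. A control defines the field $-G\nabla u_t$. We denote its flow by $Y_t$; this map is defined on the open set of points whose trajectories exist up to time $t$.

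\begin{prop}\label{prop:inv}
Assume (A1) and (A2). For every control and every Borel set $E$ in the domain of $Y_t$, we have $\omega(Y_t(E))=\omega(E)$.
\end{prop}
\begin{proof}
Integrating (A2) against $r_t\,d\mu$ gives $\nabla\cdot(\omega G\nabla u_t)=0$. By Liouville's formula,
\[
\frac{d}{dt}\big[\omega(Y_t)\det\nabla Y_t\big]=-\big[\nabla\cdot(\omega G\nabla u_t)\big](Y_t)\,\det\nabla Y_t=0.
\]
Since $Y_t$ is injective, the claim follows by a change of variables.
\end{proof}

\subsection{Networks of finite width}\label{sec:width}
Let the initial weights be independent with a density $p_0$. The error of a finite network depends on these weights, so Proposition \ref{prop:inv} does not directly describe their distribution at later times. We deal with this by proving a law of large numbers for all controls at once.

Fix a bounded Borel set $A$ and a constant $K$ such that $p_0(A)\ge3/4$ and $p_0\le K\omega$ on $A$. Put $\tau=N^\beta$, with $\beta>0$ chosen below, and take $R$ from \eqref{eq:R}. Given a control, call the $n$th neuron \emph{retained} at time $t$ if $\w_n(0)\in A$ and $|Y_s(\w_n(0))|\le3R$ for all $s\le t$. Let $\overline p_t(E)$ be $1/N$ times the number of retained neurons with $Y_t(\w_n(0))\in E$. Denote by $E^\eta$ the closed $\eta$-neighborhood of $E$.

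\begin{prop}\label{prop:lln}
Assume (A1)--(A3). There is $\beta>0$, depending only on the model, such that for all large $N$ the following holds with probability at least $1-e^{-\sqrt N}$. At least $N/2$ neurons start in $A$, and
\begin{equation}\label{eq:lln}
\overline p_t(E)\le K\omega(E^{1/\tau})+1/\tau
\end{equation}
for all controls with $\sup_s\|r_s\|\le\tau$, all $t\le\tau$ and all $E\subset\R^d$.
\end{prop}
\begin{proof}
Consider a pair consisting of such a control and a time $t\le\tau$. Divide $[0,t]$ into $J=\lceil4\tau^{k+2}/\rho\rceil$ equal steps, with flow maps $F_1,\dots,F_J$. The field is holomorphic and bounded by $\tau^{k+1}$ in the complex $\rho$-neighborhood of the real ball $\mathcal B=\{|\w|\le4R\}$. Hence each $F_j$ is defined and holomorphic in the complex $\rho/2$-neighborhood of $\mathcal B$, where it moves points by at most $\rho/4$. By Cauchy's estimate, $F_j$ is $2$-Lipschitz on $\mathcal B$.

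For $\epsilon\le1/2$, the maps with these properties can be divided into at most
\begin{equation}\label{eq:count}
\exp\big(CR^d\log^{d+1}(1/\epsilon)\big)
\end{equation}
groups, each of diameter at most $\epsilon$ in the uniform norm on $\mathcal B$ (see Appendix \ref{sec:acount}). Take $\eta=1/(2\tau)$ and $\epsilon=2^{-J}\eta$. Call two pairs equivalent if, for each $j$, their $j$th maps lie in the same group. Choose one representative in each class. This choice is not random.

Let $Y$ be the final flow map of a pair and $Y'$ that of its representative. Suppose that the trajectory of $\w$ under the first pair stays in $\{|\w|\le3R\}$. By induction on $j$, after $j$ steps the two trajectories of $\w$ are at distance at most $(2^j-1)\epsilon\le\eta$, so both are in $\mathcal B$ and the next step is defined. Thus $Y'(\w)$ exists and $|Y'(\w)-Y(\w)|\le\eta$.

Cover $\mathcal B$ by a grid of at most $C(R\tau)^d$ cubes of diameter $\eta$. For a representative $Y'$ and a union $E'$ of cubes, Proposition \ref{prop:inv} gives
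\[
p_0\big(A\cap (Y')^{-1}(E')\big)\le K\omega(E').
\]
By Hoeffding's inequality, the fraction of initial weights in this set exceeds $K\omega(E')+1/\tau$ with probability at most $e^{-2N/\tau^2}$. The logarithm of the number of choices of $(Y',E')$ is at most
\[
CJR^d(J+\log\tau)^{d+1}+C(R\tau)^d\le C'\tau^{k'},\qquad k'=(k+2)(d+2)+kd.
\]
Also, fewer than $N/2$ neurons start in $A$ with probability at most $e^{-N/8}$. With $\beta=1/(k'+3)$, the sum of all these probabilities is below $e^{-\sqrt N}$ for large $N$.

Suppose that none of these events occurs. Given $E$, let $E'$ be the union of the cubes that meet $E^\eta$. A retained neuron with $Y(\w_n(0))\in E$ has $Y'(\w_n(0))\in E'$, and $E'\subset E^{1/\tau}$. This proves \eqref{eq:lln}.
\end{proof}

\subsection{Totality along the trajectory}\label{sec:total}
We need a quantitative form of the uniqueness theorem for analytic functions. For every ball $B\subset\R^{d-1}$ and $\delta>0$ there are $C,\kappa>0$, independent of $\mu$, such that
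\begin{equation}\label{eq:small}
\sup_B|g_h|\le C\epsilon^{-\kappa}\sup_E|g_h|+\epsilon\|h\|
\end{equation}
for all $h$, all $\epsilon\in(0,1]$ and all sets $E\subset B$ of Lebesgue measure $|E|\ge\delta$. If $\psi$ is entire, $\kappa$ can be any positive number (see Appendix \ref{sec:asmall}).

We now return to the actual trajectory \eqref{eq:gd}. The next proposition takes the place of the totality hypothesis of \cite{yar}. For a ball $B$, put
\[
S_t(h)^2=\frac1N\sum_{n:\ \theta_n(t)\in B}g_h(\theta_n(t))^2.
\]

\begin{prop}\label{prop:total}
Assume (A1)--(A3), and let $B$ be a sufficiently large ball centered at $0$. There are $c_0\in(0,1]$ and $C,\kappa>0$, depending only on the model, $p_0$ and $B$, with the following property. Let $N$ be large and let the event of Proposition \ref{prop:lln} hold. Suppose that $L(0)\le\ell$, $\ell\ge1$ and $1\le T\le c_0\tau/\ell$. Then
\begin{equation}\label{eq:total}
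\sup_B|g_h|\le C\epsilon^{-\kappa}\Big(S_t(h)+\frac{\|h\|}{\tau}\Big)+\epsilon\|h\|
\end{equation}
for all $t\le T$, $h\in L^2(\mu)$ and $\epsilon\in(0,1]$. If $\psi$ is entire, $\kappa$ can be any positive number.
\end{prop}
\begin{proof}
We have $\|r_t\|\le\sqrt{2\ell}\le\tau$, so \eqref{eq:lln} applies to the error of the network itself. Since $\omega>0$, \eqref{eq:R} forces $R\to\infty$ as $N\to\infty$. We may therefore assume that $A\subset\{|\w|<2R\}$ and $\tau\ge32$.

We first show that many neurons are retained. Let $\Sigma=\{2R\le|\w|\le3R\}$. By \eqref{eq:R} and \eqref{eq:lln}, $\overline p_t(\Sigma)\le(K+1)/\tau$. A neuron that starts in $A$ and is not retained at time $T$ travels a distance of at least $R$ inside $\Sigma$ while it is still retained. In $\Sigma$ its squared speed is at most $(1+18q)R^2\,\nabla u\cdot G\nabla u$. By the Cauchy--Schwarz inequality and \eqref{eq:ident}, the fraction of such neurons is at most
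\[
\sqrt{1+18q}\int_0^T\!\!\int_\Sigma\sqrt{\nabla u\cdot G\nabla u}\;d\overline p_t\,dt\le\Big((1+18q)\frac{(K+1)T\ell}{\tau}\Big)^{1/2}.
\]
Choose $c_0$ so that this is at most $1/4$. Then $\overline p_t(\R^d)\ge1/4$ for all $t\le T$.

Take $B$ so large that $K\omega(\{\operatorname{dist}(\theta,B^c)\le1\})\le1/32$. By \eqref{eq:lln}, $\overline p_t(\{\theta\notin B\})\le1/16$. Let
\[
E=\{\theta\in B:|g_h(\theta)|\le4S_t(h)\}.
\]
By Chebyshev's inequality, $\overline p_t(\{\theta\in B\setminus E\})\le1/16$. Hence $\overline p_t(\R\times E)\ge1/8$, and \eqref{eq:lln} gives $K\omega(\R\times E^{1/\tau})\ge1/16$. The $\theta$-marginal of $\omega$ is finite and absolutely continuous, so $|E^{1/\tau}|\ge\delta$ for some $\delta>0$ depending only on $K$ and $\omega$. On $E^{1/\tau}$ we have $|g_h|\le4S_t(h)+C\|h\|/\tau$. It remains to apply \eqref{eq:small} to the subset $E^{1/\tau}$ of the ball $B^1$.
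\end{proof}

\subsection{Convergence of the loss}\label{sec:main}
For a finite signed measure $m$ on a ball $B\subset\R^{d-1}$, let $f_m=\int\psi(\theta,\cdot)\,dm(\theta)$, and let $|m|$ be the total variation of $m$.

\begin{theorem}\label{th:main}
Assume (A1)--(A3). Fix a probability density $p_0$, a ball $B$ and a number $\ell\ge1$. There are $\beta,\gamma,C,N_0>0$ such that for $N\ge N_0$, with probability at least $1-e^{-\sqrt N}$ over the initial weights, the following holds for all $\mu$ and $f$ with $L(0)+M(0)\le\ell$.
\begin{enumerate}
\item For every $t\ge1$ and every signed measure $m$ on $B$,
\begin{equation}\label{eq:main}
L(t)\le2\|f-f_m\|^2+C(1+|m|^2)\min(t,N^\beta)^{-\gamma}.
\end{equation}
If $\psi$ is entire, one can take any $\gamma<1$.
\item Suppose that $\mu$ has finite support, the features are total, and $N$ exceeds a further threshold depending on $\mu$. Then $L(t)\le L(0)e^{-\lambda t}$ for all $t\ge0$, and the weights converge to a global minimizer. The rate $\lambda>0$ does not depend on $f$, $\ell$ or $N$.
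\end{enumerate}
In particular, suppose that the features are total and $\int(c^2+|c|\sup_\x|\psi(\theta,\x)|)\,dp_0<\infty$. Then, for every $f\in L^2(\mu)$, $L(t)\to0$ in probability as $\min(t,N)\to\infty$.
\end{theorem}
\begin{proof}
Enlarge $B$ so that Proposition \ref{prop:total} applies, and work on the event of Proposition \ref{prop:lln}.

1) Let $T=\min(t,c_0\tau/\ell)$ and $\epsilon=T^{-1/(2+2\kappa)}$. For large $N$ we have $T\ge1$. Also $\epsilon^{-\kappa-1}=\sqrt T\le\sqrt\tau$, so $C\epsilon^{-\kappa}/\tau\le\epsilon$ for large $N$. Taking $h=r$ in \eqref{eq:total} and using \eqref{eq:ident}, we get
\[
\sup_B|g_r|\le C\epsilon^{-\kappa}\sqrt D+2\epsilon\|r\|\qquad\text{on }[0,T].
\]
We may assume that $L(T)\ge1/T$, since otherwise \eqref{eq:main} is immediate. Substitute $\widehat f=r+(f-f_m)+f_m$ in the last identity of \eqref{eq:ident}:
\begin{align*}
\frac{dM}{dt}&\le-\|r\|^2+\|f-f_m\|^2+2|m|\big(C\epsilon^{-\kappa}\sqrt D+2\epsilon\|r\|\big)\\
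&\le-\frac L2+\|f-f_m\|^2+8|m|^2\epsilon^2+2C^2|m|^2\epsilon^{-2\kappa}\frac DL.
\end{align*}
Integrate over $[0,T]$. Since $M\ge0$, $L$ is nonincreasing and $\int_0^T(D/L)\,dt\le\log(\ell T)$, we obtain
\[
L(T)\le2\|f-f_m\|^2+\frac{2\ell}T+|m|^2\,T^{-1/(1+\kappa)}\big(16+4C^2\log(\ell T)\big).
\]
As $L(t)\le L(T)$, this proves \eqref{eq:main} for every $\gamma<1/(1+\kappa)$.

2) The space $L^2(\mu)$ is now finite-dimensional, so totality gives $\|h\|\le C_\mu\sup_B|g_h|$ with some $C_\mu\ge1$. Use \eqref{eq:total} with $\epsilon=1/(2C_\mu)$ and $T=c_0\tau/\ell$. For large $N$ we find $S_t(h)^2\ge\lambda\|h\|^2$ for all $t\le T$ and all $h$, where $\lambda>0$ is independent of $f,\ell,N$. In particular, $D\ge2\lambda L$ on $[0,T]$.

To go beyond $T$, fix a smooth compactly supported function $\chi:\R^{d-1}\to[0,1]$ equal to $1$ on $B$, and put $Q_t(h)=\int\chi g_h^2\,dp_t$. Then $Q_T(h)\ge\lambda\|h\|^2$ and $|\frac{d}{dt}Q_t(h)|\le C_1\|h\|^2\sqrt D$. As long as $Q_t(h)\ge\frac\lambda2\|h\|^2$ for all $h$, we have $D\ge\lambda L$, and therefore
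\[
\int_T^t\sqrt D\,ds\le2\sqrt{L(T)/\lambda}\le2\sqrt{\ell/\lambda}\;e^{-\lambda T}.
\]
For large $N$ the right side is less than $\lambda/(4C_1)$. By continuity the lower bound on $Q_t$ is then never violated, so $D\ge\lambda L$ for all $t$. Moreover $\int_0^\infty\sqrt D\,dt<\infty$. By the estimate following \eqref{eq:ident}, each $\w_n$ stays bounded. Its trajectory then has finite length and converges.

For the last assertion, the law of large numbers provides an $\ell$ such that $L(0)+M(0)\le\ell$ with probability tending to $1$. The functions $f_m$ are dense in $L^2(\mu)$, so the claim follows from \eqref{eq:main}.
\end{proof}

If $f$ is a finite network with the same features, the first term in \eqref{eq:main} can be made zero, and loss $\varepsilon$ is reached with time and width polynomial in $1/\varepsilon$. The constants and the exponent $\beta$ depend on $d$; we make no claim of efficiency in high dimension.

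\subsection{Infinite invariant measures}\label{sec:infinite}
Without (A3) the weights still cannot concentrate in a set of finite $\omega$-measure, but they may leave all such sets. We state this directly for the transport equation.

Let $q=0$, let $\nabla_\theta\psi$ be bounded on $\R^{d-1}\times X$, and let $p_0$ be a density with finite second moment. By a solution of \eqref{eq:transp} we mean a curve $p_t=(Y_t)_\#p_0$ whose control is its own error $r_t=\int\phi\,dp_t-f$. The field grows at most linearly, so $Y_t$ is defined everywhere, and \eqref{eq:ident} holds by dominated convergence. For existence with sub-Gaussian $p_0$ and Lipschitz $\nabla_\theta\psi$, see \cite[Theorem 1]{ppp}.

\begin{prop}\label{prop:alt}
In this setting, assume (A1), (A2) and totality of the features. Then $L(t)\to0$, or else
\[
\frac1T\int_0^Tp_t(F)\,dt\to0\quad\text{as }T\to\infty
\]
for every Borel set $F$ with $\omega(F)<\infty$.
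\end{prop}
\begin{proof}
Suppose that the second alternative fails for some $F$. Then, for some $\alpha>0$, the set $\mathcal T=\{t:p_t(F)\ge4\alpha\}$ has positive upper density. Let $Z(t)=1+\sqrt{M(0)}+\int_0^t\sqrt D\,ds$. We have $\sqrt M\le Z$, and $Z(t)^2=o(t)$ because $D$ is integrable. Thus $\int_0^TZ\sqrt D\,dt\le Z(T)^2/2=o(T)$, and there are $t_j\in\mathcal T$ along which $Z\sqrt D\to0$. Along this sequence $D\to0$ and $|\langle r,\widehat f\rangle|\le\sqrt{MD}\to0$.

Choose $K$ with $p_0(\{p_0>K\omega\})\le\alpha$. By Proposition \ref{prop:inv}, $p_t(E)\le K\omega(E)+\alpha$ for all $t$ and all Borel $E$. Choose a ball $B$ with $K\omega(F\cap\{\theta\notin B\})\le\alpha$, and let $E_j=\{\theta\in B:g_r^2\le D/\alpha\}$ at time $t_j$. By Chebyshev's inequality,
\[
4\alpha\le p_{t_j}(F)\le3\alpha+K\omega(F\cap\{\theta\in E_j\}).
\]
Hence $\inf_j|E_j|>0$, and \eqref{eq:small} gives $\sup_B|g_r|\to0$. By totality, the bounded sequence $r_{t_j}$ tends weakly to $0$. Therefore $\|r\|^2=\langle r,\widehat f\rangle-\langle r,f\rangle\to0$ along $t_j$. Since $L$ is monotone, $L(t)\to0$.
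\end{proof}

Thus it is enough that some positive fraction of the mass stays bounded. For these models, this replaces the convergence, support and Sard-type hypotheses of \cite{cb,ppp}.

\section{Application to networks with one hidden layer}\label{sec:nets}
Let $X$ be the unit sphere in $\R^\nu$, and consider the standard neuron with a bias:
\[
\phi(\w,\x)=c\,\sigma(\theta\cdot\overline\x),\qquad\overline\x=(\x,1),\qquad\theta\in\R^{\nu+1}.
\]
Any bounded set of inputs can be put on a sphere by rescaling it and appending the coordinate $\sqrt{1-|\x|^2}$. If $\sigma$ is continuous and not a polynomial, the features span a dense subspace of $C(X)$ (\cite{llps}), so they are total for every $\mu$.

\subsection{Activations with an invariant measure}
\begin{prop}\label{prop:act}
Let $\sigma$ be a non-polynomial solution of
\begin{equation}\label{eq:ode}
(1+qz^2)\sigma''(z)=az\sigma'(z)+b\sigma(z),
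\end{equation}
where $a,b\in\R$ and $q\ge0$ is the parameter in \eqref{eq:gd}. Then (A1) and (A2) hold, with
\[
\omega=\begin{cases}e^{-bc^2-a|\theta|^2},&q=0,\\ e^{-bc^2}(1+2q|\theta|^2)^{-(a/q+\nu+2)/2},&q>0,\end{cases}
\]
and $\psi$ is entire if $q=0$. If $a+q>0$ and $b>0$, then (A3) also holds. In this case all the conclusions of Theorem \ref{th:main} are valid.
\end{prop}
\begin{proof}
A solution of \eqref{eq:ode} is entire if $q=0$, and holomorphic in the strip $|\operatorname{Im}z|<q^{-1/2}$ if $q>0$. This gives (A1) with a small $\rho$.

Let $G_\theta=I+2q\theta\theta^T$ and $z=\theta\cdot\overline\x$. We have
\[
\nabla_\theta\cdot G_\theta=2q(\nu+2)\theta,\qquad G_\theta\nabla_\theta\log\omega=-(2a+2q(\nu+2))\theta,\qquad\partial_c\log\omega=-2bc.
\]
Since $|\overline\x|^2=2$, also $\overline\x\cdot G_\theta\overline\x=2(1+qz^2)$. Therefore
\[
\omega^{-1}\nabla\cdot(\omega G\nabla\phi)=2c\big[(1+qz^2)\sigma''-az\sigma'-b\sigma\big]=0,
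\]
which is (A2).

Now let $a+q>0$ and $b>0$. If $q=0$, Gronwall's inequality along rays gives $|\sigma|+|\sigma'|\le Ce^{C|z|^2}$. Hence $\Lambda(4R)\le Ce^{CR^2}$, while $\omega$ has Gaussian tails. So \eqref{eq:R} holds with $R=C\sqrt{\log\tau}$.

If $q>0$, the vector $(\sigma,z\sigma')$ solves a linear system whose coefficients are $O(1/|z|)$ for large $|z|$. By Gronwall's inequality along horizontal lines, $\sigma$ and $\sigma'$ grow at most polynomially in every narrower strip. Hence $\Lambda(R)$ grows at most polynomially. Since $\omega(\{|\w|\ge R\})\le CR^{-(a+q)/q}$, we can take $R=C\tau^{q/(a+q)}$.
\end{proof}

\subsection{Examples}
For plain gradient descent ($q=0$), Theorem \ref{th:main} applies with any $\gamma<1$ to $\sigma(z)=e^{z^2/2}$ and to the increasing convex function $\sigma(z)=\int_0^\infty e^{zs-s^2/2}ds$. Both have $a=b=1$. It also applies to the solution of $\sigma''=az\sigma'+\sigma$ with $\sigma(0)=\sigma'(0)=1$ and $a>0$, which tends to $e^z$ locally uniformly as $a\to0$. With such growth we do not claim that \eqref{eq:transp} has a global solution starting from $p_0$. The theorem concerns the finite networks themselves and does not need one.

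For a Lipschitz example, take $0<\alpha<1$, let $\pi(y)=C_\alpha(1+y^2)^{-1-\alpha/2}$ be a probability density, and put
\[
\sigma(z)=\int(z-y)_+\,\pi(y)\,dy.
\]
Then $\sigma''=\pi$ and $\sigma-z\sigma'=\alpha^{-1}C_\alpha(1+z^2)^{-\alpha/2}$, so \eqref{eq:ode} holds with $(q,a,b)=(1,-\alpha,\alpha)$. The function $\varepsilon\sigma(z/\varepsilon)$ has parameters $\varepsilon^{-2}(1,-\alpha,\alpha)$ and differs from ReLU by $O(\varepsilon)$ uniformly on $\R$. Theorem \ref{th:main} applies to it for every $\varepsilon>0$, with the corresponding preconditioner $G$.

The activations $\operatorname{erf}(z/\sqrt2)$, $\sin z$ and ReLU smoothed by the standard Gaussian density have $q=0$ and $(a,b)=(-1,0)$, $(0,-1)$ and $(-1,1)$, respectively. They fall under Proposition \ref{prop:alt}. In the last case $\omega(\R\times B)<\infty$ for every ball $B$, so training can fail only if the hidden weights escape to infinity. We do not rule out escape for these three activations.

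\subsection{Spurious stationary points for other activations}\label{sec:trap}
We finally show that an equation of the same kind as \eqref{eq:ode} is necessary.

\begin{prop}\label{prop:trap}
Let $\nu\ge2$ and $q\ge0$, and let $\sigma$ be real analytic on $\R$ and not a polynomial. Suppose that $\sigma$ satisfies no equation
\begin{equation}\label{eq:hyp}
P_2\sigma''=P_1\sigma'+P_0\sigma
\end{equation}
with real polynomials $P_j$ of degree at most $j$ and $P_2\not\equiv0$. Then there are a finitely supported $\mu$, a ground truth $f$, a ball $U_0\subset\R^d$ and $L_*>0$ such that, for every $N$, each solution of \eqref{eq:gd} with all initial weights in $U_0$ satisfies $L(t)\ge L_*$ for all $t$.
\end{prop}
\begin{proof}
Let $\theta_*=(1,0,\dots,0)$. Let $\mathcal J$ be the linear span of the triples
\[
\big(\sigma(x_1),\ \sigma'(x_1)\overline\x,\ \sigma''(x_1)\overline\x\,\overline\x^T\big),\qquad\x\in X,
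\]
which consist of the value, gradient and Hessian of $\psi(\cdot,\x)$ at $\theta_*$. We claim that $(0,0,H)\in\mathcal J$ for some positive definite $H$.

If not, the separation theorem gives a nonzero positive semidefinite matrix $\mathsf A$ such that $\operatorname{tr}(\mathsf AH)=0$ whenever $(0,0,H)\in\mathcal J$. On $\mathcal J$, the functional $\operatorname{tr}(\mathsf AH)$ is then a linear function of the first two components. So there are a vector $\mathbf v$ and a number $P_0$ with
\[
(\overline\x\cdot\mathsf A\overline\x)\,\sigma''(x_1)=(\mathbf v\cdot\overline\x)\,\sigma'(x_1)+P_0\,\sigma(x_1),\qquad\x\in X.
\]
Averaging over the orthogonal transformations that fix the first axis gives \eqref{eq:hyp} on $[-1,1]$, and hence on $\R$. Here $P_2\not\equiv0$, because $\overline\x\cdot\mathsf A\overline\x\ge0$ and the vectors $\overline\x$ span $\R^{\nu+1}$. This contradiction proves the claim.

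Thus there are a finitely supported $\mu$ and $r_*\in L^2(\mu)$ such that $g_*=g_{r_*}$ has a nondegenerate local minimum at $\theta_*$, with $g_*(\theta_*)=0$. Adding an atom on which $r_*=0$ if necessary, we may assume that $\psi_*=\psi(\theta_*,\cdot)$ is nonzero in $L^2(\mu)$. Put $f=\psi_*-r_*$, $e=\widehat f-\psi_*$ and $L_*=\frac12\|r_*\|^2$. Then
\begin{equation}\label{eq:excess}
L-L_*=\int c\,g_*(\theta)\,dp+\tfrac12\|e\|^2.
\end{equation}
This is nonnegative as long as all the weights are near $(1,\theta_*)$. In Appendix \ref{sec:atrap} we show that they remain there if they start in a small enough ball, whose radius does not depend on $N$.
\end{proof}

A solution of \eqref{eq:hyp} continues analytically along every path that avoids the zeros of $P_2$. The derivatives of tanh, the logistic function and softplus have infinitely many poles, so Proposition \ref{prop:trap} applies to these activations. For them, no convergence theorem can cover all initial densities. We do not decide the cases that satisfy \eqref{eq:hyp} but fall outside the last part of Proposition \ref{prop:act}.

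\begin{thebibliography}{99}
\bibitem{aewz} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. \emph{J. Eur. Math. Soc.} 16, 2014.
\bibitem{bv} S. Boufad\`ene, F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. \emph{SIAM J. Math. Anal.}, 2025.
\bibitem{bg} Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{cvb} Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.
\bibitem{cb} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{cccf} L. Chizat, M. Colombo, R. Colombo, X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
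\bibitem{cob} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{emw} W. E, C. Ma, L. Wu. Machine learning from a continuous viewpoint. arXiv:1912.12777.
\bibitem{gb} M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
\bibitem{kt} A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{llps} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{lr} Z. Lin, P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
\bibitem{mmn} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
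\bibitem{prsz} R. Panigrahy, A. Rahimi, S. Sachdeva, Q. Zhang. Convergence results for neural networks via electrodynamics. \emph{ITCS}, 2018.
\bibitem{ppp} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{rve} G. Rotskoff, E. Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{ss} J. Sirignano, K. Spiliopoulos. Mean field analysis of deep neural networks. arXiv:1903.04440, 2019.
\bibitem{ves} S. Vessella. A continuous dependence result in the analytic continuation problem. \emph{Forum Math.} 11, 1999.
\bibitem{woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
\bibitem{yar} D. Yarotsky. Collective evolution of weights in wide neural networks. arXiv:1810.03974, 2018.
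\end{thebibliography}

\appendix
\section{Supplementary material}
\subsection{Counting analytic maps (Eq.~\eqref{eq:count})}\label{sec:acount}
This is the classical argument of \cite{kt}. Let $\rho_1=\rho/(4\sqrt d)$. Cover $\mathcal B$ by at most $CR^d$ cubes of side $\rho_1$ with centers in $\mathcal B$. At a center $\w_*$, expand $F(\w)-\w$ in powers of $\xi=(\w-\w_*)/\rho_1$. The closed polydisc $\{|\xi_i|\le1\}$ lies in the domain of $F$, so all coefficients have norm at most $1$.

On the cube we have $|\xi_i|\le1/2$. Hence the terms of degree above $C\log(1/\epsilon)$ sum to at most $\epsilon/4$. Round the remaining coefficients to a grid of mesh $\epsilon/C$. Since the absolute values of all monomials sum to at most $2^d$, this changes the map by at most $\epsilon/4$.

Put two maps in the same group if their rounded coefficients agree on every cube. There are at most $CR^d\log^d(1/\epsilon)$ scalar coefficients, each with at most $C/\epsilon$ possible values. This gives \eqref{eq:count}, with a constant depending only on $d$ and $\rho$.

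\subsection{Propagation of smallness (Eq.~\eqref{eq:small})}\label{sec:asmall}
We use the following theorem (\cite{ves}; see also \cite{aewz}). Let $g$ be real analytic in the doubled ball $2B$, with $|\partial^{\mathbf j}g|\le M_0|\mathbf j|!\,\rho_0^{-|\mathbf j|}$ there for all multi-indices $\mathbf j$. Let $E\subset B$ have positive measure. Then
\[
\sup_B|g|\le C\big(\sup_E|g|\big)^\vartheta M_0^{1-\vartheta},
\]
where $C$ and $\vartheta\in(0,1)$ depend only on $B$, $\rho_0$ and $|E|$.

By (A1) and Cauchy's estimates, the theorem applies to $g_h$ with $M_0=C\|h\|$ and constants independent of $\mu$. Passing to a subset, we may assume that $|E|=\delta$. Young's inequality then gives \eqref{eq:small} with $\kappa=(1-\vartheta)/\vartheta$.

For entire $\psi$ we use the Remez inequality of \cite{bg}: a real polynomial $P$ of degree at most $j$ on $\R^{d-1}$ satisfies $\sup_B|P|\le\Gamma^j\sup_E|P|$, where $\Gamma=4(d-1)|B|/\delta$. Given $\kappa>0$, put $s=\Gamma^{1+1/\kappa}$. On the concentric complex ball $s$ times larger than $B$ we have $|g_h|\le M_s\|h\|$, with some $M_s\ge1$. By Cauchy's estimate on complex lines through the center, the Taylor polynomial of degree $j$ approximates $g_h$ on $B$ within $M_ss^{-j}\|h\|$. Consequently,
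\[
\sup_B|g_h|\le\Gamma^j\sup_E|g_h|+2M_s\Gamma^{-j/\kappa}\|h\|.
\]
The least $j$ with $2M_s\Gamma^{-j/\kappa}\le\epsilon$ satisfies $\Gamma^j\le\Gamma(2M_s/\epsilon)^\kappa$, and \eqref{eq:small} follows.

\subsection{The trapping region (section \ref{sec:trap})}\label{sec:atrap}
Write $y=\theta-\theta_*$. Choose $\rho_*>0$ so small that, for $|y|\le\rho_*$, both $g_*$ and $|\nabla g_*|^2$ are comparable to $|y|^2$, and $y\cdot\nabla g_*\ge g_*$. Let $U=\{|c-1|\le1/2,\ |y|\le\rho_*\}$. All constants below are independent of $N$.

Suppose that $p$ is supported in $U$. Put $\mathcal E=L-L_*$, $W=\int|y|^2dp$ and $\zeta=\int c\,dp-1$. By \eqref{eq:excess}, $\mathcal E$ is comparable to $W+\|e\|^2$. Taylor's formula gives
\[
e=\zeta\psi_*+\int c\,y\cdot\nabla_\theta\psi(\theta_*,\cdot)\,dp+O(W).
\]
Since $\psi_*\ne0$, it follows that $|\zeta|\le C\sqrt{\mathcal E}$. It also follows that
\[
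\int\big(\zeta\psi(\theta,\cdot)+c\,y\cdot\nabla_\theta\psi(\theta,\cdot)\big)dp=e+O(\mathcal E).
\]
Now test $\nabla u$ against the vector field $V=(\zeta,y)$. As $r=r_*+e$,
\[
\int V\cdot\nabla u\,dp=\int(\zeta g_*+c\,y\cdot\nabla g_*)\,dp+\langle e,e+O(\mathcal E)\rangle\ge\mathcal E-C\mathcal E^{3/2}.
\]
The left side is at most $C\sqrt{\mathcal ED}$. Hence $D\ge\lambda_1\mathcal E$ for some $\lambda_1>0$, provided $\mathcal E$ is small.

Let $U_0$ be the ball of radius $\eta$ about $(1,\theta_*)$, with $\eta$ small. As long as all the weights stay in $U$, we get $\|e\|^2\le2\mathcal E\le C\eta^2e^{-\lambda_1t}$. For each neuron, with some $\lambda_2>0$,
\[
\frac{d}{dt}g_*(\theta)=-c\,\nabla g_*\cdot G_\theta(\nabla g_*+\nabla g_e)\le-\lambda_2g_*(\theta)+C\|e\|^2,\qquad\Big|\fr{dc}{dt}\Big|\le g_*(\theta)+C\|e\|.
\]
The first inequality gives $g_*(\theta(t))\le C\eta^2e^{-\lambda_3t}$ with some $\lambda_3>0$. The second then gives $|c(t)-1|\le C\eta$. Thus every neuron remains within $C\eta$ of $(1,\theta_*)$. For small $\eta$ no neuron reaches the boundary of $U$, and $L(t)\ge L_*$ for all $t$.

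\end{document}
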